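# A Short Proof of the Sampling Theorem for Learning to Rank from Pairwise Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ailon, Begleiter and Ezra showed that $O(n\,\mathrm{poly}(\log n,\varepsilon^{-1}))$ preference labels suffice to estimate, with high probability, the regret of every ranking of $n$ items relative to a fixed one, to within $\varepsilon$ times their Kendall-$\tau$ distance. We revisit this theorem. (1) We give a short, self-contained proof that neither counts permutations nor divides them into scales. The contraction inequality reduces the statement about all $n!$ rankings to $n$ sums of independent variables, one per item. This proof uses $O(\varepsilon^{-4}n\log^3 n)$ labels. (2) By a separate argument, we show that $O(\varepsilon^{-3}n\log^2 n)$ labels suffice for the same sampling scheme.

## 1 Introduction

Given a preference for each pair among $n$ items, we seek a ranking that contradicts as few preferences as possible. This is the minimum feedback arc-set problem in tournaments, for which Kenyon-Mathieu and Schudy [6] gave a PTAS. Ailon [1] showed that a $(1+\varepsilon)$-approximation can be found after reading only $n\,\mathrm{poly}(\log n,\varepsilon^{-1})$ preferences.

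Ailon, Begleiter and Ezra [2] obtained such a bound by a method that also works for restricted classes of rankings. They sample each pair with probability inversely proportional to its distance in the current ranking. Their main result [2, Theorem 3.1] says that this sample estimates the relative regret of all rankings at once, with an unspecified polynomial in the sample size.

The simplest proof we know of is in the full version [3]. It treats a stratified form of the sample, with $O(\varepsilon^{-3}\log^3 n)$ labels per item and per dyadic range of distances. It charges each inversion to its more displaced endpoint and groups these endpoints by the scale of their displacement. Each group is split again by the displacement of the other endpoint, and the pieces are controlled by counting and deviation bounds.

We avoid this decomposition by looking at *slopes*. Plot the new position of each item against its old one. A pair is inverted exactly when the segment joining its two points has negative slope. Slopes are affine functions of the displacements, and few slopes can be close to zero. We may therefore replace the indicator of a negative slope by a Lipschitz ramp, and then, by contraction, replace the ramp by a linear function. The resulting sum is linear in the displacements, so it suffices to bound its $n$ coefficients.

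The tools are standard. Using a ramp followed by the contraction inequality [8] is the method of Koltchinskii and Panchenko [7] for margin bounds. Chen and Dereziński [4] applied contraction to sampled loss differences in active $\ell_1$ regression. As in [1, 3], displacements are compared with inversions through an inequality of Diaconis and Graham [5]. Our contribution is the observation that slopes can serve as margins in this problem.

Sections 2 and 3 contain the whole proof and its consequence for active learning. Section 4, which is not needed for either, lowers the sampling rate.

## 2 Smooth Approximations and a Contraction Inequality

Let $V$ be a set of $n\ge2$ items. An unknown preference function $h$ orients each pair $e=\{u,v\}$ of distinct items. It need not be transitive, and reading one orientation costs one query. A ranking $\sigma$ is a bijection from $V$ to $\{1,\dots,n\}$, and it also orients each pair. Let $\mathbf d(\cdot,\cdot)$ count the pairs on which two orientations differ. Between rankings, this is the Kendall-$\tau$ distance.

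**Definition 2.1** ([2]). The regret relative to a ranking $\pi$ is $\Delta_\pi(\sigma)=\mathbf d(\sigma,h)-\mathbf d(\pi,h)$. A function $\widehat\Delta_\pi$ is an *$\varepsilon$-smooth approximation* of it if every ranking $\sigma$ satisfies
$$|\widehat\Delta_\pi(\sigma)-\Delta_\pi(\sigma)|\le\varepsilon\,\mathbf d(\pi,\sigma).$$

We need the contraction inequality with an additive offset. This form and its proof follow Meir and Zhang [9].

**Lemma 2.2.** *Let $X_1,\dots,X_m$ be independent, bounded, symmetric random variables. Let $b,f_i,g_i$ be real functions on a finite set, with $|f_i(\sigma)-f_i(\tau)|\le|g_i(\sigma)-g_i(\tau)|$ for all $i,\sigma,\tau$. Then*
$$\mathbb E\max_\sigma\Big[b(\sigma)+\sum_iX_if_i(\sigma)\Big]\le\mathbb E\max_\sigma\Big[b(\sigma)+\sum_iX_ig_i(\sigma)\Big].$$

*Proof.* Replace $f_i$ by $g_i$ one index at a time. Condition on $a=|X_i|$ and on the other variables, and collect all other terms into a function $B$. Twice the conditional expectation is
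$$\max_\sigma[B(\sigma)+af_i(\sigma)]+\max_\tau[B(\tau)-af_i(\tau)]=\max_{\sigma,\tau}\big[B(\sigma)+B(\tau)+a|f_i(\sigma)-f_i(\tau)|\big].$$
The replacement cannot decrease the right side. ∎

## 3 Smooth Approximations for Ranking via Slopes

Fix $\pi$, and name the items $1,\dots,n$ so that $\pi(u)=u$. The *length* of $e=\{u,v\}$ is $|e|=|u-v|$. Given a rate $q$, put each pair into the sample $S$ independently with probability $p_e=\min\{1,q/|e|\}$. The weight $w_e=\mathbf 1[e\in S]/p_e$ is nonnegative and has mean $1$.

Let $s_e=1$ if $h$ agrees with $\pi$ on $e$, and $s_e=-1$ otherwise. Let $I(\sigma)$ be the set of pairs that $\sigma$ inverts, so that $|I(\sigma)|=\mathbf d(\pi,\sigma)$. The relative regret and the estimator of [2] are¹
$$\Delta_\pi(\sigma)=\sum_{e\in I(\sigma)}s_e,\qquad\widehat\Delta_\pi(\sigma)=\sum_{e\in I(\sigma)}w_es_e.\tag{3.1}$$
Constructing $\widehat\Delta_\pi$ takes $|S|$ queries.

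> ¹ In [2] the estimator is written with ordered pairs and a factor $1/2$. Sampling the two orders independently gives the average of two copies of (3.1), and an average of $\varepsilon$-smooth approximations is $\varepsilon$-smooth.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $h$ and $\pi$ be arbitrary, $\varepsilon\in(0,1)$, $\alpha\ge1$ and $q\ge C\alpha\varepsilon^{-4}\ln^2n$. With probability at least $1-n^{-\alpha}$, the function $\widehat\Delta_\pi$ is an $\varepsilon$-smooth approximation of $\Delta_\pi$, and $|S|\le2nq(1+\ln n)$.*

*Proof.* Put $\gamma=\varepsilon/19$ and $c=\alpha+4$, and take $C$ large enough that $q\ge16c\gamma^{-4}\ln^2n$. For a ranking $\sigma$, define the displacement of an item $u$ and the slope of a pair $e=\{u,v\}$ by
$$x_u=\sigma(u)-u,\qquad z_e=\frac{\sigma(u)-\sigma(v)}{u-v}=1+\frac{x_u-x_v}{u-v}.$$
Thus $e\in I(\sigma)$ exactly when $z_e<0$. An item $u$ belongs to at least $|x_u|$ inverted pairs, which gives the Diaconis–Graham bound
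$$\|x\|_1\le2\,\mathbf d(\pi,\sigma).\tag{3.2}$$

**Few slopes are near zero.** Suppose $|z_e|<\gamma$, and write $e=\{u,v\}$ with $|x_u|\ge|x_v|$. Since $|z_e-1|>1/2$, we have $|e|<4|x_u|$, and hence
$$0<|\sigma(v)-\sigma(u)|=|z_e|\,|e|<4\gamma|x_u|.$$
Given $u$, this leaves at most $8\gamma|x_u|$ choices of $v$. So at most $8\gamma\|x\|_1$ pairs have $|z_e|<\gamma$.

**From steps to ramps.** Replace the jump of the function $z\mapsto s_e\mathbf 1[z<0]$ by a linear piece, on $[0,\gamma]$ if $s_e=1$ and on $[-\gamma,0]$ if $s_e=-1$. The resulting function $\phi_e$ is $(1/\gamma)$-Lipschitz, and
$$0\le\phi_e(z)-s_e\mathbf 1[z<0]\le\mathbf 1[|z|<\gamma].$$
Since $1-w_e\le1$, the count above gives
$$\begin{aligned}\widehat\Delta_\pi(\sigma)-\Delta_\pi(\sigma)&=\sum_e(w_e-1)s_e\mathbf 1[z_e<0]\\&\le\sum_e(w_e-1)\phi_e(z_e)+8\gamma\|x\|_1\;\le\;M+9\gamma\|x\|_1,\end{aligned}\tag{3.3}$$
where
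$$M=\max_\sigma\Big[\sum_e(w_e-1)\phi_e(z_e)-\gamma\|x\|_1\Big].$$
Taking $\sigma=\pi$ shows that $M\ge0$.

**From ramps to linear functions.** Let $w'$ be an independent copy of $w$. The variables $X_e=w_e-w'_e$ are independent and symmetric. By Jensen's inequality, replacing $w_e-1$ by $X_e$ cannot decrease $\mathbb EM$. By Lemma 2.2, we may then replace $\phi_e(z_e)$ by $(z_e-1)/\gamma$. Now
$$\sum_eX_e(z_e-1)=\sum_ux_uY_u,\qquad\text{where}\quad Y_u=\sum_{v\ne u}\frac{X_{\{u,v\}}}{u-v}$$
does not depend on $\sigma$. Writing $y_+=\max\{y,0\}$ and using $|x_u|\le n$, we get
$$\mathbb EM\le\frac1\gamma\,\mathbb E\max_\sigma\sum_u\big(x_uY_u-\gamma^2|x_u|\big)\le\frac n\gamma\sum_u\mathbb E\big(|Y_u|-\gamma^2\big)_+.\tag{3.4}$$

**Bounding the coefficients.** The term of $Y_u$ that comes from $e$ vanishes if $|e|\le q$. Otherwise it takes each of the values $\pm1/q$ with probability $p_e(1-p_e)\le q/|e|$, and is zero with the remaining probability. Put $\theta=2c\gamma^{-2}\ln n\le q$. Since $\cosh y-1\le y^2$ for $|y|\le1$,
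$$\mathbb E\exp(\pm\theta Y_u)\le\exp\Big(\frac{2\theta^2}q\sum_{v:\,|u-v|>q}\frac1{|u-v|}\Big)\le\exp\Big(\frac{4\theta^2\ln n}q\Big)\le n^c.$$
From $y_+\le\exp(\theta y)/\theta$ and $\exp(-\theta\gamma^2)=n^{-2c}$, it follows that
$$\mathbb E\big(|Y_u|-\gamma^2\big)_+\le2n^{-c}/\theta\le\gamma^2n^{-c}.$$

By (3.4), $\mathbb EM\le\gamma n^{2-c}$. Markov's inequality gives $M\le\gamma$ except with probability $n^{2-c}$. When $M\le\gamma$, (3.2) and (3.3) show that every $\sigma\ne\pi$ satisfies
$$\widehat\Delta_\pi(\sigma)-\Delta_\pi(\sigma)\le\gamma+18\gamma\,\mathbf d(\pi,\sigma)\le\varepsilon\,\mathbf d(\pi,\sigma).$$
For $\sigma=\pi$ the error is zero. The same argument with every $s_e$ negated bounds the error from below.

Finally, there are fewer than $n$ pairs of each length, so $\mathbb E|S|\le m:=nq(1+\ln n)$. Chernoff's bound gives $\Pr[|S|>2m]\le\exp(-m/3)\le n^{-c}$. The total failure probability is at most $3n^{2-c}\le n^{-\alpha}$. ∎

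The learning guarantee follows by the iteration of [2, 3], whose analysis we include for completeness. It bounds the number of queries, not the running time.

**Corollary 3.2.** *Let $\mathcal F$ be any nonempty class of rankings, $\mathrm{OPT}=\min_{\sigma\in\mathcal F}\mathbf d(\sigma,h)$, $\varepsilon\in(0,1/5]$ and $\alpha\ge1$. With probability at least $1-n^{-\alpha}$, a ranking in $\mathcal F$ of cost at most $(1+20\varepsilon)\mathrm{OPT}$ can be found using $O(\alpha\varepsilon^{-4}n\log^4n)$ queries in $O(\log n)$ rounds.*

*Proof.* Start from any $\pi_0\in\mathcal F$. Let $\pi_{i+1}$ minimize $\widehat\Delta_{\pi_i}$ over $\mathcal F$, using a fresh sample each time, and stop after $k=\lceil2\log_2n\rceil+1\le n^2$ rounds. By Theorem 3.1 with $\alpha+2$ in place of $\alpha$, all rounds succeed with probability at least $1-n^{-\alpha}$.

Let $\pi^*\in\mathcal F$ be optimal, and put $r_i=\mathbf d(\pi_i,h)-\mathrm{OPT}$. Since $\widehat\Delta_{\pi_i}(\pi_{i+1})\le\widehat\Delta_{\pi_i}(\pi^*)$, smoothness and the triangle inequality give
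$$r_{i+1}\le\varepsilon\,\mathbf d(\pi_i,\pi_{i+1})+\varepsilon\,\mathbf d(\pi_i,\pi^*)\le\varepsilon(2r_i+r_{i+1}+4\,\mathrm{OPT}).$$
Hence $r_{i+1}\le r_i/2+5\varepsilon\,\mathrm{OPT}$. As $r_0\le n^2$, we get $r_k\le1/2+10\varepsilon\,\mathrm{OPT}$. Since $r_k$ is an integer, $r_k\le20\varepsilon\,\mathrm{OPT}$. ∎

## 4 Smooth Approximations for Ranking: A Lower Sampling Rate

The rate in Theorem 3.1 has one fewer factor of $\log n$ than the parameter $O(\varepsilon^{-3}\log^3n)$ of [3], and one more factor of $\varepsilon^{-1}$. The following supplement improves on both rates. Its proof borrows from [3] the idea of disregarding displacements below an $\varepsilon$ fraction of the current scale.

**Theorem 4.1.** *The conclusion of Theorem 3.1 holds whenever $q\ge C'\alpha\varepsilon^{-3}\ln n$, for an absolute constant $C'$. Consequently, $O(\alpha\varepsilon^{-3}n\log^3n)$ queries suffice in Corollary 3.2.*

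*Proof.* Put $\gamma=\varepsilon/38$ and $c=\alpha+8$, and assume $q\ge c\gamma^{-3}\ln n$. As before, the bound on $|S|$ fails with probability at most $n^{-c}$. Let $G$ be either $\{e:s_e=1\}$ or $\{e:s_e=-1\}$. For a set $A$ of pairs, define
$$\mu(A)=\sum_{e\in A\cap G}\frac1{|e|},\qquad\widehat\mu(A)=\sum_{e\in A\cap G}\frac{w_e}{|e|}.$$
The variable $Z=q(\widehat\mu(A)-\mu(A))$ is a centered sum of independent Bernoulli variables whose means total at most $q\mu(A)$. Thus $\mathbb E\exp(\pm\gamma Z)\le\exp(\gamma^2q\mu(A))$. By Markov's inequality, for fixed $A$ and $k\ge1$,
$$|\widehat\mu(A)-\mu(A)|\le\gamma\mu(A)+\gamma^2k\tag{4.1}$$
holds except with probability $2n^{-ck}$.

For a ranking $\sigma$, let $N(r)$ count the items with $|x_u|\ge r$. For each integer $1\le t<n$, put
$$I_t=\{e\in I(\sigma):|e|\ge t\},$$
$$D_t=\big\{\{u,v\}:|u-v|\ge t,\ |x_u|\ge t/2,\ |v-\sigma(u)|\le\gamma t-1\big\}.$$
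Each $u$ admits at most $2\gamma t$ choices of $v$ here, so $\mu(D_t)\le2\gamma N(t/2)$.

The *record* of $(\sigma,t)$ consists of $t$ and the entries $(u,\sigma(u))$ with $|x_u|\ge\gamma t$. It determines $D_t$, and we claim that it also determines $I_t\setminus D_t$. A pair $\{u,v\}\notin D_t$ of length at least $t$ can be inverted only if some endpoint, say $u$, has $|x_u|\ge t/2$. That endpoint is recorded. If $v$ is recorded too, their order is known. Otherwise $|x_v|<\gamma t<|v-\sigma(u)|+1$, so $|x_v|\le|v-\sigma(u)|$ by integrality. The nonzero number $\sigma(v)-\sigma(u)$ then has the sign of $v-\sigma(u)$, which is known. This proves the claim.

There are at most $n^{3k}$ records with $k\ge1$ entries. Apply (4.1) to the two sets $I_t\setminus D_t$ and $I_t\cup D_t$ of each such record, for both choices of $G$. The total failure probability is at most $8\sum_{k\ge1}n^{(3-c)k}\le n^{-\alpha}/2$. For a record with no entries, both sets are empty. Since $I_t$ lies between the two sets and $\widehat\mu$ is monotone, we obtain for all $\sigma$ and $t$
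$$|\widehat\mu(I_t)-\mu(I_t)|\le\gamma\mu(I_t)+2\mu(D_t)+\gamma^2N(\gamma t).$$

Now sum over $t$. Each inverted pair $e$ lies in exactly $|e|$ of the sets $I_t$. Also, $\sum_tN(\beta t)\le\|x\|_1/\beta$ for every $\beta>0$. Together with (3.2), these facts give
$$\Big|\sum_{e\in I(\sigma)\cap G}(w_e-1)\Big|\le\gamma\,\mathbf d(\pi,\sigma)+8\gamma\|x\|_1+\gamma\|x\|_1\le19\gamma\,\mathbf d(\pi,\sigma).$$
Adding the bounds for the two choices of $G$ completes the proof. ∎

## References

[1] Nir Ailon. An active learning algorithm for ranking from pairwise preferences with an almost optimal query complexity. *Journal of Machine Learning Research*, 13:137–164, 2012.

[2] Nir Ailon, Ron Begleiter, and Esther Ezra. Selective sampling with almost optimal guarantees for learning to rank from pairwise preferences. Workshop abstract, 2011.

[3] Nir Ailon, Ron Begleiter, and Esther Ezra. Active learning using smooth relative regret approximations with applications. *Journal of Machine Learning Research*, 15:885–920, 2014. Our comparisons refer to the version arXiv:1110.2136.

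[4] Xue Chen and Michał Dereziński. Query complexity of least absolute deviation regression via robust uniform convergence. In *COLT*, 2021. arXiv:2102.02322.

[5] Persi Diaconis and Ronald L. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society, Series B*, 39(2):262–268, 1977.

[6] Claire Kenyon-Mathieu and Warren Schudy. How to rank with few errors. In *STOC*, pages 95–103, 2007.

[7] Vladimir Koltchinskii and Dmitry Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30(1):1–50, 2002.

[8] Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[9] Ron Meir and Tong Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.
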